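# How Many Table Entries Does a Linear Order Need? A Tight Bound for GAI-Decompositions over Boolean Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GAI-decomposition that only has to induce a ranking can be smaller than one that has to reproduce a utility function. We determine the worst-case saving for linear orders (no ties) over $n$ Boolean variables, when the degree is unrestricted. Every such order is represented with $(\log_3 2+o(1))\,2^n\approx 0.631\cdot 2^n$ nonzero table entries, all of them positive. Almost every order needs that many, even if negative entries are allowed. The upper bound is an existence result and comes with no efficient algorithm.

## 1 INTRODUCTION

Generalised additively independent (GAI) decompositions [3, 7] describe a utility function on a combinatorial domain as a sum of tables. Bigot, Fargier, Mengin and Zanuttini [4] proposed using them for ordinal rankings. Many utility functions induce the same ranking, so one may choose a function that is cheap to store. They gave a mixed-integer program, called (P2), that minimizes the number of nonzero entries under nonnegativity constraints. They did not estimate its optimum.

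In this paper we ask how much such a minimization can save on an arbitrary linear order over $n$ Boolean variables. Two facts suggest that the saving should be negligible. First, a generic utility function needs $2^n$ entries, by a dimension argument (see Walter [18, Theorem 6]). Second, if we keep only the order but use a fixed basis, such as the monomials, almost every order still needs $(1-o(1))2^n$ terms (Section 2).

We show that for GAI-decompositions of unrestricted degree the saving is about 37%. Every linear order can be represented with $(\log_3 2+o(1))2^n$ positive entries, and no smaller constant is possible, even for a random order. The constant has a simple reading. An order carries about $n2^n$ bits. An entry can convey $n$ bits through its value, and $n\log_2(3/2)$ more through its position among the $3^n$ possible entries. The difficulty is to use both capacities fully and simultaneously.

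Earlier work on compactness addresses other questions. Uckelman et al. [16] compare weighted-formula languages for utility functions up to polynomial factors. Gilbert et al. [8] prove that minimizing the number of monomials consistent with given comparisons is NP-hard. Kaznatcheev et al. [10] minimize binary constraint graphs while preserving comparisons between adjacent objects. We know of no earlier bound of the form $(1-\varepsilon)2^n$ for all linear orders.

Our result is in the tradition of the Shannon–Lupanov theorem on circuit size [13, 15]. The lower bound uses the counting of orders by hyperplane arrangements, as in Cover [5]. The upper bound is a problem of sparse approximation. Limits valid for arbitrary dictionaries are studied in [1, 14], and a second moment argument gives achievability results for random Gaussian dictionaries [17]. We also use a second moment, but our dictionary is fixed and highly dependent: a third of it lies in a subspace of half the dimension. The main work is to control these dependencies.

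Section 2 states the result and proves the lower bound. Section 3 shows that two sets of entries rarely lie near a common small subspace. Section 4 deduces that many functions have sparse approximations, and Section 5 passes to all functions and all linear orders. Section 6 concludes.

## 2 THE SIZE OF A GAI-DECOMPOSITION

The set of objects is $\chi=\{0,1\}^n$. We put
$$N=2^n,\qquad \beta=\log_2(3/2),\qquad c=\frac1{1+\beta}=\log_3 2 .$$
Asymptotic notation refers to $n\to\infty$ and is uniform in everything except parameters declared fixed.

**Definition 1** (size). *A GAI-decomposition of $u:\chi\to\mathbb R$ is a family of tables $u_Z:\{0,1\}^Z\to\mathbb R$, indexed by sets $Z$ of variables, with $u(x)=\sum_Zu_Z(x[Z])$. It represents the ranking of $\chi$ by the values of $u$. Its* size *is its number of nonzero entries.*

A *cube* is a word $a\in\mathcal A=\{0,1,*\}^n$. Its indicator $\mathbf 1_a$ equals 1 on the objects that agree with $a$ outside its stars. Table entries correspond to cubes, so a decomposition is a linear combination of these indicators. We write $\mathrm{sp}(f)$ for the least number of terms in such a combination equal to $f$. Changing $f$ at one object costs at most one more term.

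**Example 1.** *The utility with values $0,1,2,4$ at $00,01,10,11$ needs three entries, since two entries give only values $0,w,w',w+w'$. Its ranking is represented by $2x_1+x_2$, which has size two.*

**Theorem 1.**

1. *Every linear order on $\chi$ is represented by a GAI-decomposition of unrestricted degree, with nonnegative entries, of size at most $(c+o(1))N$.*
2. *For large $n$, the proportion of linear orders represented by a GAI-decomposition with real entries and size at most $cN-4N/n$ is at most $2^{-N}$.*

We repeatedly use the fact that a set with $M$ elements has at most $(eM/t)^t$ subsets of size at most $t$, for $0<t\le M$. Since $(eN/t)^t\le e^N$, it gives
$$\#\{T\subseteq\mathcal A:|T|\le t\}\le 2^{\beta nt}e^N\qquad(0\le t\le N).\tag{1}$$

*Proof of part 2.* Fix $t$ cubes. Comparisons between objects cut the space $\mathbb R^t$ of their weights by fewer than $N^2$ hyperplanes. Hence these cubes induce at most $\sum_{i\le t}\binom{N^2}{i}\le2^{nt}e^N$ linear orders. By (1) and $N!\ge(N/e)^N$, the proportion of orders representable with size at most $t$ is at most $2^{n(t/c-N)}e^{3N}$. This is below $2^{-N}$ when $t\le cN-4N/n$. □

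For a fixed basis of $\mathbb R^\chi$, the bound (1) is replaced by $2^N$. The same calculation shows that almost every order needs more than $N-5N/n$ basis elements.

The rest of the paper proves part 1. From now on $s=\lfloor cN\rfloor$, so that
$$N-s-2\le\beta s\le N-s.\tag{2}$$

## 3 SETS OF CUBES NEAR A SUBSPACE

We give $\mathbb R^\chi$ its standard inner product. We write $\Pi_W$ for the orthogonal projection onto $W$, and $\|\cdot\|_F$ for the Frobenius norm.

### 3.1 Regular sets and bundles

Let $\Phi$ be the symmetric operator that multiplies the character $(-1)^{\sum_{i\in I}x_i}$ by $3^{(n/2-|I|)/2}$. Let $v_a$ be the unit vector in the direction of $\Phi^{-1}\mathbf 1_a$. For $n=1$, these vectors have coordinates $(1,0)$ and $(1/2,\pm\sqrt3/2)$ in the basis of normalized characters. Taking tensor products gives
$$\langle v_a,v_b\rangle^2=4^{-d(a,b)},$$
where $d$ is the Hamming distance on $\mathcal A$. The *span* of a set of cubes is the span of their vectors. The set is *$\tau$-close* to a subspace if each of these vectors is within distance $\tau$ of it.

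Identify $\mathcal A$ with $\mathbb Z_3^n$, and for $0\le\lambda\le1$ put
$$K_\lambda(a,b)=(1+2\lambda)^{n-d(a,b)}(1-\lambda)^{d(a,b)}.$$
This kernel has mean 1 over $b$, and $K_{1/2}(a,b)=N\langle v_a,v_b\rangle^2$. For $\mu:\mathcal A\to\mathbb R$, let $\hat\mu(\xi)=\sum_a\mu(a)e^{2\pi i\,a\cdot\xi/3}$, and let $|\xi|$ be the number of nonzero coordinates of $\xi\in\mathbb Z_3^n$. Expanding the kernel coordinate by coordinate gives
$$\sum_{a,b}\mu(a)\mu(b)K_\lambda(a,b)=\sum_\xi\lambda^{|\xi|}|\hat\mu(\xi)|^2.\tag{3}$$
We use the two values $\lambda=1/2$ and $\lambda=1/2+n^{-1/2}$, and we put $h=\lceil2^{n^{2/3}}\rceil$.

**Definition 2** (regular set, bundle). *A set $S$ of $s$ cubes is* regular *if, for both values of $\lambda$ and all $a\in\mathcal A$,*
$$\sum_{b\in S}\min\{K_\lambda(a,b),N/n^2\}\le(1+n^{-1/4})s.$$
*A* bundle *is a subset $B$ of a union of $h$ regular sets. Its* mass *is $|B|/(hs)\in[0,1]$.*

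**Lemma 1.** *A proportion $1-o(1)$ of the sets of $s$ cubes are regular. For every bundle $B$, every cube $a$ and both values of $\lambda$, we have $\sum_{b\in B}K_\lambda(a,b)\le(1+o(1))hs$.*

*Proof.* For a random $S$, each term in Definition 2 lies in $[0,N/n^2]$ and has mean at most 1. The Chernoff bound holds for sampling without replacement [9], so each inequality fails with probability $e^{-\Omega(n^{3/2})}$. There are $2\cdot3^n$ inequalities, which proves the first claim.

In the sum over $B$, the terms of value at most $N/n^2$ contribute at most $(1+n^{-1/4})hs$, by regularity. Since $K_\lambda(a,b)\le Ne^{\sqrt n}4^{-d(a,b)}$, every other term has $d(a,b)\le\sqrt n$ for large $n$. Those terms contribute at most $Ne^{\sqrt n}(2n+1)^{\sqrt n}=o(hs)$. □

**Definition 3** (richness). *The* richness *$p(W,\tau)$ of a subspace $W$ is the largest mass of a bundle that is $\tau$-close to $W$.*

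Richness is nondecreasing in $W$ and in $\tau$. The next two lemmas show its two roles. A subspace of low richness is close to few regular sets. A subspace of high richness nearly contains a large subspace with a short description.

**Lemma 2.** *At most $2^{\beta n\,p(W,\tau)s+o(nN)}$ regular sets are $\tau$-close to $W$.*

*Proof.* Let $L$ be a bundle attaining $p=p(W,\tau)$. Split it into $h$ disjoint parts, each contained in a regular set. The smallest part has at most $ps$ elements. If $S$ is regular and $\tau$-close to $W$, replacing that part by $S\setminus L$ gives another bundle $\tau$-close to $W$. By maximality, $|S\setminus L|\le ps$. There are at most $(eh)^s=2^{o(nN)}$ choices for $S\cap L$, and (1) bounds the choices for $S\setminus L$. □

**Lemma 3.** *Fix $\eta\in(0,1)$. For large $n$ there is a family $\mathcal V$ of at most $2^N$ subspaces with the following property. For each fixed $\tau>0$, all large $n$ and every subspace $W$, some $V\in\mathcal V$ satisfies*
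$$\dim V\ge(p(W,\tau)-3\eta)N,\qquad\|\Pi_{W^\perp}\Pi_V\|_F^2\le2\tau^2N/\eta.$$

*Proof.* For a bundle $B$ of mass $p$, let $\mu_B$ equal $1/(hs)$ on $B$ and 0 elsewhere. Put $M_B=N\sum_a\mu_B(a)v_av_a^{\mathsf T}$. Lemma 1 gives
$$\operatorname{tr}M_B=pN,\qquad\|M_B\|_F^2\le(p+o(1))N.$$
For two bundles, (3) gives
$$\|M_B-M_{B'}\|_F^2=N\sum_\xi2^{-|\xi|}|\hat\mu_B(\xi)-\hat\mu_{B'}(\xi)|^2.$$
Applying (3) and Lemma 1 with the larger value of $\lambda$, we get
$$\sum_{|\xi|>n^{2/3}}2^{-|\xi|}|\hat\mu_B(\xi)|^2\le2(1+2n^{-1/2})^{-n^{2/3}}=o(1).$$

The number $m$ of frequencies with $|\xi|\le n^{2/3}$ is $2^{o(n)}$. Classify the bundles by the real and imaginary parts of these $m$ coefficients, rounded down to multiples of $1/m$. There are at most $(2m+1)^{2m}\le2^N$ classes, and $\|M_B-M_{B'}\|_F^2=o(N)$ within each class. Choose a representative $B'$ of each class. Put into $\mathcal V$ the span of the eigenvectors of $M_{B'}$ with eigenvalue at least $\eta$.

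Now let $B$ attain $p=p(W,\tau)$, and take the representative $B'$ and subspace $V$ of its class. For every orthogonal projection $\Pi$, Cauchy–Schwarz gives $\operatorname{tr}(\Pi(M_B-M_{B'}))=o(N)$. As $M_{B'}-\eta\Pi_V$ is positive semidefinite,
$$\eta\|\Pi_{W^\perp}\Pi_V\|_F^2\le\operatorname{tr}(\Pi_{W^\perp}M_{B'})\le(\tau^2+o(1))N.$$
For the dimension we argue as in the Welch bound [19]:
$$(p-\eta-o(1))N\le\operatorname{tr}(\Pi_VM_{B'})\le\sqrt{\dim V\cdot(p+o(1))N}.$$
If $p>3\eta$, this gives $\dim V\ge(p-2\eta-o(1))N$. Otherwise the dimension claim is trivial. □

### 3.2 Counting pairs

We need an approximate form of the fact that a subspace contains no more independent vectors than its dimension.

**Lemma 4.** *For $\eta,\tau'\in(0,1)$ there is $\tau\in(0,\tau')$, independent of $n$, with the following property. Let $e_1,\dots,e_m\in\mathbb R^\chi$ be unit vectors, each at distance more than $\tau'$ from the span of its predecessors. If $\sum_j\operatorname{dist}(e_j,W)^2\le3\tau^2N/\eta$, then $m\le\dim W+\eta^2N$.*

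*Proof.* We have $m\le N$, and the Gram matrix of the vectors has determinant at least $(\tau')^{2N}$. Suppose that $k=m-\dim W>\eta^2N$. The map $y\mapsto\Pi_W\sum_jy_je_j$ has a kernel of dimension at least $k$. Hence the $k$ smallest eigenvalues of the Gram matrix sum to at most $3\tau^2N/\eta$. If $3\tau^2\le\eta^3$, their product is at most $(3\tau^2/\eta^3)^{\eta^2N}$. The other eigenvalues have sum at most $N$, hence product at most $e^N$. So $(\tau')^2\le e(3\tau^2/\eta^3)^{\eta^2}$, which fails for small $\tau$. □

The following proposition is the central step. As in the method of Kleitman and Winston [12], we describe a set by a greedily chosen subset that leaves few possibilities for the rest.

**Proposition 1.** *Fix an integer $\ell\ge2$ and put $\eta=1/\ell$. There is a constant $\tau_0\in(0,1)$ such that, for large $n$, some nonempty family $\mathcal F$ of sets of $s$ cubes has the following property. For every $S\in\mathcal F$ and every integer $0\le D\le N$, the proportion of $S'\in\mathcal F$ for which $S\cup S'$ is $\tau_0$-close to some subspace of dimension $D$ is at most*
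$$2^{-n(N-D)+7\eta nN}.$$

*Proof.* Put $\tau_\ell=1/2$, and obtain $\tau_i$ from $\tau_{i+1}$ by Lemma 4, for $i=\ell-1,\dots,0$. Take $\mathcal V$ from Lemma 3.

*The family.* Call a regular set $S$ *compressible* if there are an index $i$, a subspace $V\in\mathcal V$ and a set $T$ of cubes such that $S$ is $\tau_i$-close to $W_1=V+\operatorname{span}T$ and
$$|T|+p(W_1,\tau_i)s\le s-\eta N.$$
By (1) and Lemma 2, at most $2^{\beta n(s-\eta N)+o(nN)}$ sets are compressible. Let $\mathcal F$ consist of the other regular sets. Since $\binom{3^n}{s}\ge2^{\beta ns}$, Lemma 1 and (2) give
$$|\mathcal F|\ge2^{n(N-s)-o(nN)}.\tag{4}$$

*Choosing a scale.* Let $S,S'\in\mathcal F$, with $S\cup S'$ being $\tau_0$-close to a subspace of dimension $D$. Let $\pi_i$ be the maximum of $p(W,\tau_i)$ over the subspaces $W$ of dimension at most $D+i\eta^2N$ to which $S\cup S'$ is $\tau_i$-close. Then $0\le\pi_0\le\dots\le\pi_\ell\le1$, so $\pi_{i+1}\le\pi_i+\eta$ for some $i<\ell$. Let $W$ attain $\pi_i$, and take $V\in\mathcal V$ as in Lemma 3 for $(W,\tau_i)$.

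*Greedy selection.* Start from the subspace $V$. Scan $S$ and then $S'$, adjoining $v_a$ whenever its distance from the current subspace exceeds $\tau_{i+1}$. Let $T\subseteq S$ and $T'\subseteq S'$ be the selected sets, and put
$$W_1=V+\operatorname{span}T,\qquad W_2=W_1+\operatorname{span}T',\qquad p=p(W_2,\tau_{i+1}).$$
Then $S$ is $\tau_{i+1}$-close to $W_1$, and $S\cup S'$ is $\tau_{i+1}$-close to $W_2$.

Consider an orthonormal basis of $V$ followed by the selected vectors. Their squared distances to $W$ sum to at most $2\tau_i^2N/\eta+\tau_i^2N$. Lemma 4 yields
$$\dim V+|T|+|T'|=\dim W_2\le D+(i+1)\eta^2N\le D+\eta N.$$
In particular $W_2$ is admissible in the definition of $\pi_{i+1}$. So $p\le\pi_i+\eta$, and therefore
$$\dim V\ge(p-4\eta)N.$$
Since $S$ is not compressible and $p(W_1,\tau_{i+1})\le p$, we also have
$$|T|\ge(1-p)s-\eta N.$$
The last three displays give $|T'|\le D-s-p(N-s)+6\eta N$. Using $\beta\le1$ and $\beta s\le N-s$, we obtain
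$$\beta(|T'|+ps)\le|T'|+p(N-s)\le D-s+6\eta N.\tag{5}$$

*Counting.* Given $S$, there are $2^{O(N)}$ choices for $i$, $V$, $T$ and $|T'|$. There are then at most $2^{\beta n|T'|}e^N$ choices for $T'$. These data determine $W_2$ and $p$, and Lemma 2 leaves at most $2^{\beta nps+o(nN)}$ choices for $S'$. By (5), the total is at most $2^{n(D-s+6\eta N)+o(nN)}$. Dividing by (4) completes the proof. □

## 4 MANY FUNCTIONS HAVE SPARSE APPROXIMATIONS

Let $q$ be a prime with $n^3N\le q\le2n^3N$.

**Definition 4** (cheap function). *For $y:\chi\to\mathbb Z$, let $\mathrm{cost}(y)$ be the minimum of $\mathrm{sp}(g)$ subject to $\|y-g\|_\infty\le n$. We call $y$* cheap *if $\mathrm{cost}(y)\le s+N/n$ and $\|y\|_\infty\le q2^{n^{0.7}}$.*

**Proposition 2.** *The cheap functions have at least $q^N2^{-o(nN)}$ distinct reductions modulo $q$.*

*Proof.* Fix $\eta$, and take $\tau_0$ and $\mathcal F$ from Proposition 1.

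We first remove the large eigenvalues of $\Phi$. Let $\Psi$ be obtained from $\Phi$ by replacing the eigenvalues with $|I|<n/2-n^{0.6}$ by 1. Then $\|\Psi\|^2\le3^{n^{0.6}}$. The range of $\Psi-\Phi$ lies in the span of the monomials of degree less than $n/2-n^{0.6}$. These are cube indicators, and there are $o(N/n)$ of them. Consequently,
$$\mathrm{sp}(\Psi v)\le s+N/(2n)\qquad(S\in\mathcal F,\ v\in\operatorname{span}S).\tag{6}$$
Let $\Psi_0$ be obtained from $\Psi$ by lowering every eigenvalue above 1 to 1. The mean of $\bigl||I|-n/2\bigr|$ is at most $\sqrt n/2$, so $\det\Psi_0\ge3^{-N\sqrt n/4}$.

Choose $S\in\mathcal F$ uniformly and put
$$Y=q\Psi\sum_{a\in S}\omega_av_a+\zeta,$$
where the $\omega_a$ and the coordinates of $\zeta$ are independent standard Gaussians. Let $\rho$ be the density of $Y$ and $\rho_S$ its conditional density.

For $S,S'\in\mathcal F$, put $P=\sum_{a\in S}v_av_a^{\mathsf T}+\sum_{a\in S'}v_av_a^{\mathsf T}$. Let $D$ be the number of eigenvalues of $P$ above $\tau_0^2$. Each $P-v_av_a^{\mathsf T}$ with $a\in S\cup S'$ is positive semidefinite, so $S\cup S'$ is $\tau_0$-close to the span of the corresponding $D$ eigenvectors. Gaussian integration gives
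$$\int\rho_S\rho_{S'}=(2\pi)^{-N/2}\det(2\,\mathrm{Id}+q^2\Psi P\Psi)^{-1/2}.$$
Moreover,
$$\det(\mathrm{Id}+q^2\Psi P\Psi)\ge\det(\mathrm{Id}+q^2\Psi_0P\Psi_0)\ge(\det\Psi_0)^2\det(\mathrm{Id}+q^2P)\ge(\det\Psi_0)^2(q\tau_0)^{2D}.$$
The first inequality follows by writing its left side as $\det(\mathrm{Id}+q^2P^{1/2}\Psi^2P^{1/2})$. The second holds because $\mathrm{Id}-\Psi_0^2$ is positive semidefinite. Averaging over $S,S'$ with Proposition 1, and using $q/N\le2n^3$, we get
$$\int\rho^2\le2^{o(nN)}\sum_{D=0}^Nq^{-D}2^{-n(N-D)+7\eta nN}\le q^{-N}2^{8\eta nN}.$$

Put $R^2=8Nq^23^{n^{0.6}}$. By Markov's inequality, $\|Y\|\le R$ and $\|\zeta\|\le2\sqrt N$ hold together with probability at least $1/2$. Let $\Omega$ be the set of vectors of norm at most $R$ within distance $2\sqrt N$ of some $g$ with $\mathrm{sp}(g)\le s+N/(2n)$. By (6) and Cauchy–Schwarz,
$$\operatorname{vol}\Omega\ge\tfrac14q^N2^{-8\eta nN}.$$

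Rounding the points of $\Omega$ down gives at least this many integer functions $y$. Each has norm at most $2R$ and is within distance $3\sqrt N$ of such a $g$. Thus $|y(x)-g(x)|>n$ at no more than $9N/n^2$ objects, and $|y(x)|>q2^{n^{0.7}}$ at $o(N/n)$ objects. At all these objects, reduce $y$ modulo $q$ and correct $g$ individually. This gives a cheap function congruent to $y$.

Finally, congruent functions of norm at most $2R$ differ by $q$ times an integer vector of $\ell_1$-norm at most $N2^{O(n^{0.6})}$. There are $2^{O(n^{0.6}N)}$ such vectors. We therefore obtain at least $q^N2^{-9\eta nN}$ reductions for large $n$, and $\eta$ can be arbitrarily small. □

## 5 REPRESENTING EVERY LINEAR ORDER

Proposition 2 guarantees only a small proportion of all functions modulo $q$. We now reach the others with $o(N)$ additional entries.

### 5.1 Helpers

The *level* of an object is its number of ones. The *band* consists of the objects whose level is within $n^{0.6}$ of $n/2$. All but $o(N)$ objects lie in the band and below its top level. Each of these has at least $n/3$ *parents*, all in the band, obtained by changing a zero to a one.

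Let $H$ be a subset of the band, whose elements $z$ are called *helpers* and carry integer weights $w_z$. For a set $J_z$ of coordinates where $z$ equals 1, let $C(z,J_z)$ be the cube obtained by replacing these coordinates by stars. A *helper sum* is a function
$$u=\sum_{z\in H}w_z\mathbf 1_{C(z,J_z)},\qquad\text{so that }\mathrm{sp}(u)\le|H|.$$

Start with all $J_z$ empty and visit the objects by decreasing level. If $z$ is a parent of $x$, adding to $J_z$ the coordinate where they differ adds $w_z$ to $u(x)$. Apart from this, it changes $u$ only at levels below that of $x$. Hence, *on visiting $x$, we can add to $u(x)$ any subset sum of the weights of its helper parents, without disturbing the objects already visited.* Controlling many neighbours with one conjunction is a device known from exclusive-or normal forms [11].

**Lemma 5.** *Every $k:\chi\to\mathbb Z$ with $\|k\|_\infty\le2^{2n^{0.7}}$ has $\mathrm{sp}(k)=o(N)$.*

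*Proof.* Put $b=\lceil n^{0.8}\rceil$. Independently make each object of the band a helper with probability $n^{-0.1}$, with a uniform weight in $\{\pm2^j:0\le j<b\}$. For a band object below the top level, the probability that some weight is missing among its parents is at most $2b\,e^{-\Omega(n^{0.1})}=o(1)$. So we can fix a choice with $|H|=o(N)$ in which all but $o(N)$ objects are *ordinary*: they lie in the band, are not helpers, and have a parent of every weight.

At each ordinary $x$, cancel the current discrepancy $k(x)-u(x)$ using its binary expansion. To see that this is possible, put $R_j=2^{2n^{0.7}}n^{3j}$, which is less than $2^b$ for $j\le2n^{0.6}$. We claim that the discrepancy at an ordinary object $j$ levels below the top is at most $R_j$ in absolute value.

A helper $i+1$ levels above $x$, with $i\ge1$, contributes at $x$ only if it was used for an object at depth $j-i$. By induction its weight then has absolute value at most $R_{j-i}$. At most $n^{i+1}$ such helpers can contribute. So the discrepancy is bounded by
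$$R_0+\sum_{i=1}^jn^{i+1}R_{j-i}\le R_j.$$
Thus $u=k$ on ordinary objects. We correct the other $o(N)$ values individually. □

The next lemma uses the standard Fourier argument for random subset sums and Cayley graphs; compare [2, 6].

**Lemma 6.** *For each fixed $\kappa\in(0,1)$ there is $\gamma>0$ with the following property. Let $w_1,\dots,w_t$ be independent and uniform in $\mathbb Z_q$, with $t\ge\kappa n/4$, and let $\Sigma$ be their set of subset sums. With probability $1-o(1)$, every $Q\subseteq\mathbb Z_q$ with $|Q|\ge2^{-\gamma n}q$ satisfies $|Q+\Sigma|\ge(1-2^{-\gamma n})q$.*

*Proof.* Choose $\theta>0$ with $(12\theta)^{\kappa/8}\le1/4$, and define $\gamma$ by $2^{-\gamma}=(\cos\pi\theta)^{\kappa/8}$. For $j\ne0$ in $\mathbb Z_q$, each $jw_i/q$ is within $\theta$ of an integer with probability at most $3\theta$. This happens for at least half of the indices with probability at most $2^t(3\theta)^{t/2}\le4^{-n}$. Hence, with probability $1-o(1)$,
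$$\prod_i|\cos(\pi jw_i/q)|\le2^{-\gamma n}\qquad\text{for all }j\ne0.$$
These products are the moduli of the nontrivial Fourier coefficients of the sum $\sigma$ of a uniformly random subset of the weights.

Let $Q'$ be the complement of $Q+\Sigma$, and let $\delta,\delta'$ be the densities of $Q,Q'$. For uniform $v\in\mathbb Z_q$, Parseval's identity and Cauchy–Schwarz give
$$0=\Pr(v\in Q,\ v+\sigma\in Q')\ge\delta\delta'-2^{-\gamma n}\sqrt{\delta\delta'}.$$
So $\delta\delta'\le2^{-2\gamma n}$, as required. □

**Proposition 3.** *For uniformly random $r:\chi\to\{0,\dots,q-1\}$, the expectation of $\mathrm{cost}(r)$ is at most $(c+o(1))N$.*

*Proof.* Fix $\kappa\in(0,1)$ and take $\gamma$ from Lemma 6. Independently make each band object a helper with probability $\kappa$, with a uniform weight in $\{0,\dots,q-1\}$. Now call a band object *ordinary* if it is not a helper and the weights of its helper parents satisfy the conclusion of Lemma 6. A band object below the top level has at least $\kappa n/4$ helper parents with probability $1-o(1)$. So we can fix, before drawing $r$, a choice with $|H|\le2\kappa N$ and at most $(2\kappa+o(1))N$ objects that are not ordinary.

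Let $A\subseteq\mathbb Z_q^\chi$ be the set of reductions of cheap functions. We visit all objects by decreasing level, building both an element $y\in A$ and a helper sum $u$. Let $\Delta$ be the proportion of completions of the current partial assignment $y$ that belong to $A$. Initially $\Delta\ge2^{-o(nN)}$, by Proposition 2.

At an object $x$, let $\Delta_v$ be this proportion after setting $y(x)=v$, and put $Q=\{v:\Delta_v\ge\Delta/2\}$. The $\Delta_v$ have mean $\Delta$, so $\sum_{v\in Q}\Delta_v\ge q\Delta/2$. We proceed as follows.

- If $|Q|<2^{-\gamma n}q$, call the step *narrow* and choose $y(x)=v$ with $\Delta_v\ge2^{\gamma n-1}\Delta$.
- Otherwise, if $x$ is ordinary, try to choose $y(x)\in Q$ and a subset of its helper parents so that $y(x)+u(x)\equiv r(x)\pmod q$.
- In all remaining cases, including a failed attempt, choose any $y(x)\in Q$.

Every step multiplies $\Delta$ by at least $1/2$, so the final $y$ belongs to $A$. Since $\Delta\le1$, the number of narrow steps is at most $(N+o(nN))/(\gamma n)=o(N)$. The set $Q$ and the current value of $u(x)$ depend only on earlier values of $r$. So each attempt fails with conditional probability at most $2^{-\gamma n}$.

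Let $E$ be the set of objects without a successful attempt. Its expected size is at most $(2\kappa+o(1))N$. Lift $y$ to a cheap function. Outside $E$ we have $r=y+u+qk$, where $k$ is integer-valued and
$$|k(x)|\le1+2^{n^{0.7}}+(n+1)^{2n^{0.6}}\le2^{2n^{0.7}}.$$
The third term bounds the number of helpers whose cubes can contain a given band object. Put $k=0$ on $E$ and apply Lemma 5. This gives
$$\mathrm{cost}(r)\le s+|H|+|E|+o(N).$$
The expectation is at most $(c+4\kappa+o(1))N$, and $\kappa$ is arbitrary. □

### 5.2 From the average case to the worst case

**Proposition 4.** *For every $f:\chi\to[0,1]$ there is $g$ with $\mathrm{sp}(g)\le(c+o(1))N$ and $\|f-g\|_\infty\le1/(nN)$.*

*Proof.* Fix $m$, and consider a function $f(z,x)$ of $m+n$ variables, with $z\in\{0,1\}^m$ and $x\in\chi$. Put $r_z(x)=\lfloor(q-1)f(z,x)\rfloor$. Draw a single uniform function $t:\chi\to\{0,\dots,q-1\}$. Each $r'_z=(r_z+t)\bmod q$ is uniform. By Proposition 3, some choice of $t$ gives
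$$\sum_z\mathrm{cost}(r'_z)\le2^m(c+o(1))N.$$

We have $r_z=r'_z+qk_z-t$, with $k_z$ taking values in $\{0,1\}$. Each $k_z$ needs $o(N)$ cubes by Lemma 5. The function $(z,x)\mapsto t(x)$ needs at most $N$ cubes in total, with stars in the first $m$ coordinates. So $(c+2^{-m}+o(1))2^{n+m}$ cubes approximate $f$ within $(n+1)/(q-1)$. For large $n$, this error is less than $1/((n+m)2^{n+m})$. Since $m$ is arbitrary, the claim follows. □

### 5.3 Nonnegative entries

*Proof of Theorem 1, part 1.* We first choose a family $\mathcal G$ of subsets of $\{1,\dots,m\}$ such that every nonempty subset $I$ has an element $i$ with $I\setminus\{i\}\in\mathcal G$. Select each subset independently with probability $m^{-1/2}$, and then add one set for each $I$ that fails the requirement. The expected size is at most $2^mm^{-1/2}+(2-m^{-1/2})^m$. Hence we can have $|\mathcal G|/2^m\to0$ as $m\to\infty$. Note that $\emptyset\in\mathcal G$.

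Fix $m$, and take a linear order on $\{0,1\}^{m+n}$. Represent it by a function $f$ with values in $[0,1]$ and consecutive gaps $2^{-m-n}$. Expand
$$f(z,x)=\sum_Iz^If_I(x),\qquad z^I=\prod_{i\in I}z_i,$$
where $\|f_I\|_\infty\le2^m$. After rescaling, Proposition 4 approximates each $f_I$ within $2^{m+1}/(nN)$ by a function $g_I$ with $\mathrm{sp}(g_I)\le(c+o(1))N$. For large $n$, the total error is less than half a gap. So $\sum_Iz^Ig_I$ represents the order.

Process the sets $I$ by decreasing size. If $I\notin\mathcal G$, use the sparse expansion of $g_I$. If $I\in\mathcal G$, expand the current $g_I$ into at most $N$ indicators of single objects. For $I\ne\emptyset$, choose $i\in I$ with $I\setminus\{i\}\in\mathcal G$, and rewrite each negative term using
$$-w\,z^I\mathbf 1_a=w\,(1-z_i)z^{I\setminus\{i\}}\mathbf 1_a-w\,z^{I\setminus\{i\}}\mathbf 1_a\qquad(w>0).$$
The first term on the right is one positive entry. Absorb the second into $g_{I\setminus\{i\}}$. Only functions indexed by $\mathcal G$ are ever modified, so the other expansions stay sparse. Finally, add a constant to $g_\emptyset$ to make its values nonnegative; this preserves the order.

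The size is at most $(c+|\mathcal G|/2^m+o(1))2^{n+m}$. Since $m$ is arbitrary, the theorem follows. □

**Corollary 1.** *Consider program (P2) of [4] on $n$ Boolean variables, with degree bound $n$ and a sufficiently small margin $\sigma$. Its optimum is at most $(c+o(1))2^n$ on every acyclic set of strict comparisons. It is $(c+o(1))2^n$ on the full set of comparisons of almost every linear order.*

*Proof.* Extend the comparisons to a linear order, apply part 1 of Theorem 1, and scale the entries into $[0,1]$. Part 2 gives the lower bound. □

## 6 CONCLUSION

For linear orders over Boolean variables, and with no bound on the degree, the worst-case and typical sizes of an optimal GAI-decomposition are both $(\log_3 2+o(1))2^n$. The saving needs two freedoms together: the choice of a utility function and the choice among redundant table entries. Requiring nonnegative entries does not change the leading constant.

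The theorem covers ties only in part. For a complete pre-order with $2^n-t$ indifference classes, we can break the ties, apply Theorem 1, and raise every object to the top value of its class. This costs at most $t$ more entries, so the upper bound persists when $t=o(2^n)$. We do not know the worst-case constant for arbitrary pre-orders.

Our proof also gives no useful rate for the $o(1)$ term. It remains open whether the constant $\log_3 2$ can be reached in time polynomial in $2^n$.
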